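# Repeated Posterior Sampling Is Optimal up to Constants for Log-Concave Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI agent that samples recommendations from its posterior needs exponentially many of them to find a good product in a single round of search. We study the same agent over several rounds: it shows independent posterior samples, observes which one the user prefers, and updates. We assume exact sampling, noise-free choices, squared-distance loss and a log-concave prior. We prove that this procedure is optimal up to universal constants for each such prior, in every dimension and for every fixed sequence of menu sizes. If any interaction that conveys $R$ nats attains error $D$, then posterior sampling attains error $CD$ once the logarithms of its menu sizes sum to $CR$. For uniform preferences on a high-dimensional sphere, $O(d\log(1/\eta))$ pairs of samples give regret $\eta$, which is the optimal order. The proof uses the slicing theorem and a variance inequality for quadratic forms. Conversely, our one-round estimate for pairs implies the thin-shell theorem. We do not determine the sharp constants.

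## 1 Introduction

A customer who asks an AI assistant for a product rarely has to settle for the first list it returns. She can point to the item she likes best and ask for another list. Each list then offers her something to buy, and her choice from it also tells the assistant what she wants.

Dong, Jhunjhunwala and Kanoria [2025] model a single such exchange. Their agent is generative: it can draw products from its posterior over the user's ideal product, but cannot optimize against that posterior. The user pays for the information in her message, and pays in proportion to $\log n$ to search a menu of $n$ products. Whenever search contributes at leading order, their optimal menu is exponentially large in the number of features.

The search cost of one menu of size $n$ would also pay for $\log_2 n$ menus of size two. *Does an agent that can only sample lose much when its search budget is spent in small pieces?* There is a reason to expect that it does. Posterior samples are not designed to be good questions. If one sample is much closer to the average taste than the others, almost every user selects it and the agent learns almost nothing. The agent also has no explicit way to direct its questions at the features that matter most.

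We show that, for log-concave priors, these defects cost only constant factors. The comparison is made prior by prior, against every interaction, including those with optimally coded messages. We also obtain the optimal order of convergence in the original spherical model.

**Related Work:** Dong et al. [2026] extend the one-round model to agents that sample from a tilted distribution. Our agent keeps the original sampling constraint and repeats the exchange. It is a form of Thompson sampling with preference feedback, which has been studied for dueling bandits [Wu and Liu, 2016, Sui et al., 2017]. Query by committee [Freund et al., 1997] also uses posterior samples, but to filter questions supplied from outside.

Other work designs the questions. Viappiani and Boutilier [2010] relate optimal recommendation sets to myopically optimal queries. Massimino and Davenport [2021] obtain exponential convergence from comparisons generated in shrinking stages. Closest to our analysis, Canal et al. [2019] use log-concave posteriors and choose balanced comparisons along the direction of largest variance. Their guarantee concerns the determinant of the posterior covariance, and they leave an upper bound on squared error to future work. Dasgupta and Freund [2008] show that trees with random split directions and designed thresholds adapt to intrinsic dimension. We know of no earlier constant-factor guarantee of our kind for unmodified posterior samples.

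Our geometric tools are stochastic localization [Eldan, 2013], the slicing theorem [Klartag and Lehec, 2025a], and the quadratic-form extension [Letwin, 2026] of the thin-shell theorem [Klartag and Lehec, 2025b]. Our information-theoretic lower bound is a version of Shannon's bound, whose link with slicing is known [Marsiglietti and Kostina, 2018]. The new contribution is the matching upper bound for posterior sampling.

## 2 Modeling the repeated interaction and bounding its loss

The user has an ideal product $h\in\mathbb R^d$, and a product $\theta$ gives her the loss $\|h-\theta\|^2$. We consider two kinds of prior.

- The prior has a log-concave density. Examples include all nondegenerate Gaussians and uniform distributions on convex bodies.
- The prior is uniform on $\mathcal S^{d-1}$, as in Dong et al. [2025]. Here the loss is twice the *regret* $1-\langle h,\theta\rangle$.

**Recommendation:** Fix menu sizes $n_1,\dots,n_T$. In round $t$, the agent shows $n_t$ independent samples from its current posterior. We call this policy *repeated posterior sampling*.

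**Selection (or Search):** The user selects the sample nearest to $h$ and pays $\lambda_s\log n_t$. The agent conditions on her choice. This restricts the posterior to a convex cell, so log-concavity is preserved. Write

$$D_t=\mathbb E\big\|h-\mathbb E[h\mid\text{first }t\text{ rounds}]\big\|^2 .$$

At the end the user buys one further posterior sample, with expected loss $2D_T$.

**Objective:** A general interaction is any finite adaptive sequence of messages and menus, followed by a purchase determined by its transcript. A message costs $\lambda_c$ times its conditional mutual information with $h$. The *total loss* is the expected loss from the purchase plus the expected communication and search costs.

Let $v_1\ge\dots\ge v_d>0$ be the eigenvalues of the prior covariance, and write $\log_+x=\max(\log x,0)$. For $0<\omega\le v_1$, put

$$\ell(\omega)=\sum_i\log_+\frac{v_i}{\omega},\qquad \Delta(\omega)=\sum_i\min(v_i,\omega).$$

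Define $\mathcal D(R)=\Delta(\omega)$, where $\ell(\omega)=2R$. This is the distortion-rate function of a Gaussian with the same covariance.

### 2.1 Main Results

**Theorem 2.1.** *There are universal constants $c,C>0$ such that the following hold for every $d$ and every log-concave prior on $\mathbb R^d$.*

*(i) For all menu sizes $n_1,\dots,n_T$, repeated posterior sampling satisfies*

$$D_T\le C\,\mathcal D\Big(c\sum_{t=1}^T\log n_t\Big).$$

*(ii) Every random variable $m$ with $I(h;m)\le R$ satisfies $\mathbb E\|h-\mathbb E[h\mid m]\|^2\ge\mathcal D(R)/C$.*

*(iii) If $2\le n_t\le e^d$, then $D_t\le\big(1-c\log n_t/d\big)D_{t-1}$.*

**Corollary 2.2.** *For every log-concave prior and all $\lambda_s,\lambda_c>0$, a suitable number of rounds of posterior-sampled pairs, with no messages, has total loss at most $C\max(1,\lambda_s/\lambda_c)$ times the infimum over all interactions.*

**Theorem 2.3.** *There is a universal $c>0$ such that the following holds. If $h$ is uniform on $\mathcal S^{d-1}$ and $2\le n_t\le e^{cd}$ for all $t$, then repeated posterior sampling has expected regret*

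$$D_T\le(n_1n_2\cdots n_T)^{-c/d}.$$

*Conversely, any interaction without messages that uses fixed menu sizes $n_t$ and has expected regret at most $\eta\le1/8$ satisfies $n_1\cdots n_T\ge(4\eta)^{-(d-1)/2}$.*

The last result shows that the use of deep convex geometry in Theorem 2.1(iii) cannot be avoided.

**Proposition 2.4.** *Theorem 2.1(iii) for pairs implies the thin-shell theorem: $\operatorname{Var}\|h\|^2\le Cd$ for every log-concave $h$ with mean zero and identity covariance.*

The central step in the proofs compares two items on a menu: the one nearest to $h$, and the one nearest to the posterior mean. The second is the best choice for someone who knows only the posterior. We show that the first is better by a definite margin, which forces the user's choice to move the posterior mean. All proofs are in the appendices.

## 3 Main Insights

**Exponential menus come from having only one round:** On the sphere, a single menu without communication needs at least $(4\eta)^{-(d-1)/2}$ products to reach regret $\eta\le 1/8$. For large $d$, the same agent reaches this regret by showing $O(d\log(1/\eta))$ products, two at a time. The order of the search cost, $d\log(1/\eta)$, is unchanged.

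The difference matters most if the user pays for each item she inspects. Suppose each item costs $c_s/d$, for a small fixed $c_s$. One menu has utility at most $\sqrt{2\log n/d}$, so its best payoff tends to zero as $d$ grows. Repeated pairs give payoff $1-O(c_s\log(1/c_s))$.

**Search can stand in for communication:** For log-concave priors, whatever a message of $R$ nats achieves, $O(R)$ posterior-sampled pairs achieve up to a constant factor in the error. When the two unit costs are comparable, jointly optimizing the two modes can reduce the total loss by at most a constant factor.

**The agent adapts to the important features:** The bound depends on the covariance spectrum and has no separate dependence on $d$. If $v_i=i^{-a}$ with $a>1$, then $T$ menus of size $n\ge2$ give error $O_a\big((T\log n)^{1-a}\big)$ in every dimension. The agent computes no covariance and tunes no parameter.

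**Scope:** The constants from our proof are far from sharp, so the results do not locate a switching curve between communication and search. We do not treat noisy choices, approximate samplers, or priors other than the two kinds above.

## References

F. Barthe and B. Klartag. Spectral gaps, symmetries and log-concave perturbations. *Bulletin of the Hellenic Mathematical Society*, 2020.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 1976.

G. Canal, A. Massimino, M. Davenport, and C. Rozell. Active embedding search via noisy paired comparisons. *ICML*, 2019.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 2001.

Y. Chen and B. Klartag. Digesting the proof of the sharp thin-shell inequality. arXiv preprint, 2026.

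S. Dasgupta and Y. Freund. Random projection trees and low dimensional manifolds. *STOC*, 2008.

J. Dong, P. Jhunjhunwala, and Y. Kanoria. Human-AI interaction in product recommendation. *NeurIPS MLxOR Workshop*, 2025.

J. Dong, P. Jhunjhunwala, and Y. Kanoria. Right-sizing communication and recommendation set size in AI-assisted search. arXiv:2605.23944, 2026.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 2013.

Y. Freund, H. S. Seung, E. Shamir, and N. Tishby. Selective sampling using the query by committee algorithm. *Machine Learning*, 1997.

B. Klartag. Logarithmically-concave moment measures I. In *Geometric Aspects of Functional Analysis*, Springer, 2014.

B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geometric and Functional Analysis*, 2025a.

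B. Klartag and J. Lehec. Thin-shell bounds via parallel coupling. arXiv:2507.15495, 2025b.

B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv preprint, 2026.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

A. Marsiglietti and V. Kostina. A lower bound on the differential entropy of log-concave random vectors with applications. *Entropy*, 2018.

A. Massimino and M. Davenport. As you like it: Localization via paired comparisons. *Journal of Machine Learning Research*, 2021.

Y. Sui, V. Zhuang, J. Burdick, and Y. Yue. Multi-dueling bandits with dependent arms. *UAI*, 2017.

P. Viappiani and C. Boutilier. Optimal Bayesian recommendation sets and myopically optimal choice query sets. *NeurIPS*, 2010.

H. Wu and X. Liu. Double Thompson sampling for dueling bandits. *NeurIPS*, 2016.

## A Geometric tools

The letters $c,C$ denote positive universal constants that may change from line to line. *Isotropic* means centered with identity covariance. We use the following known facts.

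**(F1)** If $\xi$ is isotropic and log-concave and $M$ is symmetric, then $\operatorname{Var}\langle M\xi,\xi\rangle\le8\operatorname{tr}M^2$ [Letwin, 2026]. Appendix E recalls the proof.

**(F2)** An isotropic log-concave density on $\mathbb R^k$ is at most $C^k$ [Klartag and Lehec, 2025a].

**(F3)** A log-concave density multiplied by $e^{-u\|x\|^2/2}$ and normalized has covariance at most $I/u$ [Brascamp and Lieb, 1976].

**(F4)** Log-concavity is preserved by products, linear images and restriction to convex sets. For log-concave $\xi$, we have $\mathbb E\|\xi\|^4\le C(\mathbb E\|\xi\|^2)^2$. In dimension at most three, an isotropic log-concave density is at least $c$ on a centered ball of universal radius $c_*$. In dimension one it is also at most $1$, gives each half-line from $0$ mass at least $1/e$, and satisfies $\mathbb E\xi_+\ge c$ and $\mathbb P(|\xi|>t)\le e^{1-t}$. See Lovász and Vempala [2007].

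**(F5)** For log-concave $\mu$, there is a martingale of log-concave probability measures $\mu_t$, with $\mu_0=\mu$, whose means and covariances satisfy

$$dm_t=A_t^{1/2}dW_t,\qquad dA_t=\sum_kA_t^{1/2}\,\mathbb E_{\mu_t}[\xi\xi^{\top}\xi_k]\,A_t^{1/2}\,dW_{t,k}-A_t\,dt .$$

Here $W$ is Brownian motion, $\xi=A_t^{-1/2}(x-m_t)$, and $\mathbb EA_t=e^{-t}A_0$ [Eldan, 2013].

In the rest of this appendix, $\mu$ is centered and log-concave. Its covariance $\Sigma$ has eigenvalues $v_1\ge\dots\ge v_d>0$, and we work in its eigenbasis. Set $v_i=0$ for $i>d$, and write

$$D=\operatorname{tr}\Sigma,\qquad a_r=\sum_{i\le r}v_i,\qquad g_r=\Big(\sum_{i>r}v_i^2\Big)^{1/2},\qquad g=g_0 .$$

The first lemma says that a small amount of information can shrink only a few directions.

**Lemma A.1.** *Let $\nu$ have covariance $\Sigma_\nu$, and let $\gamma_i$ be the eigenvalues of $\Sigma^{-1/2}\Sigma_\nu\Sigma^{-1/2}$. For a universal $C_0$,*

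$$\sum_i\log_+\frac1{C_0\gamma_i}\le2D_{\rm KL}(\nu\|\mu).$$

*Proof.* Change coordinates so that $\Sigma=I$. Let $E$ be spanned by any $k$ eigenvectors of $\Sigma_\nu$. Data processing, (F2) and the Gaussian upper bound on entropy give

$$D_{\rm KL}(\nu\|\mu)\ge D_{\rm KL}(\nu_E\|\mu_E)\ge-\tfrac12\sum_{i\in E}\log(2\pi e\gamma_i)-k\log C .$$

Take $C_0=2\pi eC^2$ and choose the eigenvectors with $\gamma_i<1/C_0$. ∎

The second lemma limits how much closer to the mean than usual a sample can be.

**Lemma A.2.** *For $\theta\sim\mu$ and $u\ge0$,*

$$\log\mathbb Ee^{u(D-\|\theta\|^2)/2}\le Cu^2g^2 .$$

*Hence $\mathbb P(\|\theta\|^2\le D-s)\le e^{-cs^2/g^2}$ for $s\ge0$, and $\mathbb E\min_{i\le n}\|\theta_i\|^2\ge D-Cg\sqrt{\log n}$ for $n$ samples from $\mu$.*

*Proof.* Let $\nu_u\propto e^{-u\|\theta\|^2/2}\mu$ have mean $m_u$ and covariance $\Sigma_u$. Put

$$V_u=\operatorname{Var}_{\nu_u}\|\theta\|^2,\qquad b_u^2=m_u^\top\Sigma_um_u,\qquad S_u=\sup_{w\le u}\|\Sigma_w\|_F .$$

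The left side of the claim and its first derivative vanish at $0$, and its second derivative is $V_u/4$. It suffices to show that $V_u\le Cg^2$.

We first control the mean. By (F1) and Cauchy–Schwarz,

$$\frac d{du}\|m_u\|^2=-2b_u^2-\operatorname{Cov}_{\nu_u}\big(\langle m_u,\theta\rangle,\|\theta-m_u\|^2\big)\le-2b_u^2+\sqrt8\,b_uS_u\le S_u^2 .$$

Thus $\|m_u\|^2\le uS_u^2$, and (F3) gives $b_u\le S_u$. It follows that $\sqrt{V_u}\le\sqrt8S_u+2b_u\le5S_u$.

We next control the covariance. With $\xi=\Sigma_u^{-1/2}(\theta-m_u)$,

$$\Sigma_u^{-1/2}\,\Sigma_u'\,\Sigma_u^{-1/2}=-\tfrac12\operatorname{Cov}_{\nu_u}(\|\theta\|^2,\xi\xi^\top).$$

Testing against symmetric matrices and using (F1) shows that this matrix has Frobenius norm at most $\sqrt{2V_u}\le8S_u$.

Let $\gamma_i(u)$ be the eigenvalues of $\Sigma^{-1/2}\Sigma_u\Sigma^{-1/2}$. For almost every $u$, the derivatives of the $\log\gamma_i$ are the diagonal entries of the displayed matrix in some orthonormal basis. Therefore $\sum_i\log^2\gamma_i(u)\le64u^2S_u^2$. The number $k$ of indices with $\gamma_i(u)>e^{12}$ is then at most $u^2S_u^2/2$.

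By Weyl's inequality, the $(k+i)$-th eigenvalue of $\Sigma_u$ is at most $e^{12}v_i$. By (F3), each of the first $k$ is at most $1/u$. Hence $\|\Sigma_u\|_F^2\le e^{24}g^2+S_u^2/2$. Taking a supremum gives $S_u^2\le2e^{24}g^2$. ∎

The third lemma says that samples conditioned on a rare convex set still offer the user a real choice.

**Lemma A.3.** *Let $2\le b\le L$, and suppose that $g_j>0$ and $v_{j+1}\le Kg_j/\sqrt L$. Let $\nu$ be $\mu$ conditioned on a compact convex set of mass at least $e^{-L}$. If $h\sim\mu$ and $\theta_1,\dots,\theta_N\sim\nu$ are independent and $N\ge e^b+1$, then*

$$\mathbb E\max_{i\le N}\langle h,\theta_i\rangle\ge c_K\sqrt b\,g_j ,$$

*where $c_K>0$ depends only on $K$.*

*Proof.* Let $\bar\theta$ be the mean of $\nu$. Define the nonnegative convex functions

$$\Lambda(y)=\log\mathbb E_\nu e^{\langle y,\theta-\bar\theta\rangle},\qquad F(y)=\mathbb E\max_{i\le N}\langle y,\theta_i-\bar\theta\rangle .$$

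Since $\mathbb Eh=0$, the quantity to bound is $\mathbb EF(h)$.

*Step 1: if $\Lambda(y)\ge b$, then $F(y)\ge cb$.* Let $\zeta=\langle y,\theta-\bar\theta\rangle$, and choose $a>0$ with $\mathbb P(\zeta>a)=e^{-b}$. The survival function of $\zeta$ is log-concave and is at least $1/e$ at $0$. So $\mathbb P(\zeta>z)\le e^{-(b-1)z/a}$ for $z\ge a$.

If $a\le(b-1)/2$, this gives $\mathbb Ee^\zeta\le e^a+1<e^b$, a contradiction. Thus $a\ge b/4$, and

$$F(y)=\mathbb E\big(\max_{i<N}\zeta_i-\zeta_N\big)_+\ge a(1-1/e)/e .$$

*Step 2: curvature of $\Lambda$.* Suppose $\Lambda(2y)\le b$. The Hessian $\nabla^2\Lambda(y)$ is the covariance of $\nu_y\propto e^{\langle y,\theta\rangle}\nu$. By convexity, $D_{\rm KL}(\nu_y\|\nu)\le\Lambda(2y)$, so $D_{\rm KL}(\nu_y\|\mu)\le2L$.

Fix $\delta>0$ and put $\kappa=e^{-4/\delta}/C_0$. Lemma A.1 gives a projection $\Pi$ of rank at most $\delta L$ with

$$\nabla^2\Lambda(y)\succeq\kappa\,\Sigma^{1/2}(I-\Pi)\Sigma^{1/2}.$$

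Let $B$ be $\Sigma$ with its first $j$ eigenvalues replaced by zero. For $A\succeq0$, the matrix $B^{1/2}AB^{1/2}$ is a compression of $\Sigma^{1/2}A\Sigma^{1/2}$, so its eigenvalues are termwise no larger. Discarding the largest $\lfloor\delta L\rfloor$ of them yields

$$\operatorname{tr}\big(A\nabla^2\Lambda(y)\big)\ge\kappa\Big(\operatorname{tr}(BA)-\sqrt{\delta L\operatorname{tr}(BABA)}\Big).\tag{1}$$

*Step 3: moments of the localization.* Run the process in (F5), and put $\tau_{ilk}=\mathbb E_{\mu_t}\xi_i\xi_l\xi_k$. The following third-moment computation is in the manner of Eldan [2013]. For fixed $i$, the matrix $M=(\tau_{ilk})_{l,k}$ satisfies

$$\|M\|_F^2=\mathbb E_{\mu_t}[\xi_i\langle M\xi,\xi\rangle]\le\sqrt8\,\|M\|_F,$$

so $\|M\|_F^2\le8$. Work in an eigenbasis of $A_t^{1/2}BA_t^{1/2}$, with eigenvalues $\beta_i$. The Itô correction in $d\operatorname{tr}(BA_tBA_t)$ is

$$\sum_{i,l,k}\beta_i\beta_l\tau_{ilk}^2\le\sum_{i,l,k}\beta_i^2\tau_{ilk}^2\le8\operatorname{tr}(BA_tBA_t).$$

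The remaining drift is $-2\operatorname{tr}(BA_tBA_t)$. For $t\le1$, Gronwall's inequality, (F5) and (F4) respectively give

$$\mathbb E\operatorname{tr}(BA_tBA_t)\le e^6v_{j+1}^2g_j^2,\qquad\mathbb E\operatorname{tr}(BA_t)\ge g_j^2/e,\qquad\mathbb E\big(\operatorname{tr}BA_t\big)^2\le\mathbb E\langle Bh,h\rangle^2\le Cg_j^4 .$$

*Step 4: stopping.* Choose $\delta$ so that $e^3K\sqrt\delta=1/10$, and set $s=\sqrt{40b/\kappa}/g_j$. Let $\sigma$ be the first time at which $\Lambda(2sm_t)=b$, capped at $1$. Let $\pi$ be the probability that this level is reached.

Up to time $\sigma$ we have $0\le\Lambda(sm_t)\le b$. Itô's formula, (1), Step 3 and Cauchy–Schwarz give

$$b\ge\mathbb E\Lambda(sm_\sigma)\ge\frac{\kappa s^2g_j^2}2\Big(\frac1e-C\sqrt\pi-\frac1{10}\Big).$$

The prefactor equals $20b$, so $\pi\ge c$. Since $F$ is convex and positively homogeneous, Step 1 gives

$$\mathbb EF(h)\ge\mathbb EF(m_\sigma)\ge cb/s\ge c_K\sqrt b\,g_j .\qquad∎$$

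The last lemma handles directions that a menu can cover outright.

**Lemma A.4.** *Let $B_1,\dots,B_d$ be positive integers with $\prod_iB_i\le\sqrt n$. Let $h,\theta_1,\dots,\theta_n$ be independent with law $\mu$. There is a partition into at most $\sqrt n$ cells such that:*

- *$\mathbb E\operatorname{Var}(h_i\mid\text{cell})\le Cv_i/B_i$ for every $i$;*
- *the probability that no sample lies in the cell of $h$ is at most $n^{-1/2}$.*

*Moreover,*

$$\mathbb E\min_k\|h-\theta_k\|^2\le C\sum_iv_i/B_i+Cn^{-1/4}D .$$

*Proof.* Divide $[-\sqrt{v_iB_i},\sqrt{v_iB_i}]$ into $B_i$ equal intervals, and extend the outer ones to infinity. Rounding to the original midpoints has mean squared error at most $v_i/B_i+\mathbb Eh_i^4/(v_iB_i)\le Cv_i/B_i$.

Take the product partition. If its cells have masses $q$, the probability of a miss is $\sum q(1-q)^n\le n^{-1/2}$.

A sample in the cell of $h$ is a conditionally independent copy of $h$, which gives the first term of the last bound. After a miss, use $\theta_1$, Cauchy–Schwarz and (F4). ∎

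## B One round

Let $h,\theta_1,\dots,\theta_n$ be independent with any common law $\mu$ of total variance $D$, and put $L=\log n$. Let $J$ index the sample nearest to $h$. Let $o$ index the sample nearest to the mean. Among all indices chosen without looking at $h$, the index $o$ minimizes the expected loss. Define

$$\Gamma(\mu)=\tfrac12\big(\mathbb E\|h-\theta_o\|^2-\mathbb E\|h-\theta_J\|^2\big).$$

Translate so that $\mu$ is centered, and put $W_i=\|\theta_i\|^2/2$ and $U_i=\langle h,\theta_i\rangle-W_i$. Then

$$\Gamma=\mathbb E[U_J-U_o]=\mathbb E\max_iU_i+\mathbb E\min_iW_i\le\mathbb E\langle h,\theta_J\rangle .$$

Let $\hat h$ be the posterior mean after the round, and let $D'=D-\mathbb E\|\hat h\|^2$ be the new error. We have $\mathbb E\langle h,\theta_J\rangle=\mathbb E\langle\hat h,\theta_J\rangle$. Also, $\mathbb E\|\theta_J\|^2\le2D+2\mathbb E\|h-\theta_1\|^2=6D$. Cauchy–Schwarz gives

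$$D'\le D-\frac{\Gamma^2}{6D}.\tag{2}$$

**Proposition B.1.** *If $\mu$ is log-concave and $n\ge2$, then for every integer $r\ge1$,*

$$\Gamma\ge c\,\min\big(1,\sqrt{L/r}\big)\,a_r .$$

*Proof.* Fix an integer $B\ge2$ for which the factor $C/B$ in Lemma A.4 is at most $1/10$. Put $j=\lfloor L/(2\log B)\rfloor$.

Cases 1 and 2 show that $\Gamma\ge c(a_j+\sqrt Lg_j)$ when $n$ exceeds a universal $n_0$. This suffices because $a_r\le a_j+\sqrt r\,g_j$. Cases 3 and 4 show that $\Gamma\ge cg$ when $n\le n_0$. This suffices because $a_r\le\sqrt r\,g$.

**Case 1: $n>n_0$ and $a_j\ge C_1\sqrt Lg_j$, for a large constant $C_1$.** Here $g\le2a_j$. Apply Lemma A.4 with $B_i=B$ for $i\le j$ and $B_i=1$ otherwise. Extend the samples to an infinite sequence, and let $\theta^*$ be the first in the cell of $h$. Let $E$ be the event that its index is at most $n$.

Given the cell, $h$, $\theta^*$ and $E$ are independent. Also, $\theta^*$ has law $\mu$. Write $z$ for the mean of the cell. Keeping only the first $j$ coordinates of $z$, and using Cauchy–Schwarz and (F4) on $E^c$, we get

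$$\mathbb E[\langle h,\theta^*\rangle;E]=\mathbb E[\|z\|^2;E]\ge(0.9-Cn^{-1/4})a_j .$$

Select $\theta^*$ on $E$ and $\theta_1$ otherwise. The variables $D-\|\theta^*\|^2$ and $U_1+D/2$ are centered and have $L^2$ norm at most $Cg$, by (F1). Hence

$$\mathbb E\max_iU_i\ge-D/2+(0.9-Cn^{-1/4})a_j .$$

Lemma A.2, applied to the coordinates after the $j$-th, gives $\mathbb E\min_iW_i\ge(D-a_j)/2-C\sqrt Lg_j$. Adding the two bounds gives $\Gamma\ge a_j/4$ when $C_1$ and $n_0$ are large.

**Case 2: $n>n_0$ and $a_j<C_1\sqrt Lg_j$.** Now $g\le C\sqrt Lg_j$. Also $v_{j+1}\le a_j/j\le Kg_j/\sqrt L$ for a universal $K$.

Put $b=\varepsilon L$, where $\varepsilon\le1/4$ is a constant chosen below. Take $n_0$ large enough that $b\ge2$ and $q:=8e^b/n\le n^{-1/2}$. The distribution function $G$ of $W_1$ is continuous, and it is log-concave by Prékopa's theorem. Choose $w$ with $G(w)=q$.

Since $q\ge1/n$, Lemma A.2 for the coordinates after the $j$-th gives $2w\ge D-a_j-C\sqrt Lg_j$. By (F1), $G(D/2+2g)\ge1/2$. So $\log G$ rises by at least $cL$ within distance $C\sqrt Lg_j$ to the right of $w$. By concavity,

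$$G(w-z)\le q\,e^{-uz}\quad\text{for }z\ge0,\qquad\text{where }u=c\sqrt L/g_j .$$

It follows that

$$\mathbb E\big(w-\min_iW_i\big)_+\le\int_0^\infty\min\big(1,8e^{b-uz}\big)\,dz\le Cbg_j/\sqrt L .$$

With probability at least $1/2$, at least $e^b+1$ samples lie in the ball $\{\|\theta\|^2/2\le w\}$. On that event, select the one among them that maximizes $\langle h,\theta_i\rangle$. Otherwise select $\theta_o$. Lemma A.3 gives

$$\Gamma\ge c\sqrt b\,g_j-Cbg_j/\sqrt L=(c\sqrt\varepsilon-C\varepsilon)\sqrt L\,g_j .$$

These constants do not depend on $\varepsilon$, so a small $\varepsilon$ completes the case.

In the remaining cases, constants may depend on $n_0$. We use $\Gamma\ge\mathbb E[(U_2-U_1)_+;\,o=1]$.

**Case 3: $n\le n_0$ and $g_3\le\eta g$, for a small constant $\eta$.** Here $v_1\ge g/2$. Project onto the first $\min(3,d)$ coordinates. By (F1), this changes every $U_i$ and every $-W_i$ by a common constant plus a term of $L^2$ norm at most $Cg_3$. So $\Gamma$ changes by at most $Cg_3$.

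In the projected problem, write $\tilde x$ for the standardized coordinates of $x$. For a small constant $\delta$, consider the event

$$\|\tilde\theta_1\|\le\delta^2,\qquad\|\tilde\theta_2-\delta e_1\|\le\delta^2,\qquad\|\tilde h-c_*e_1/2\|\le\delta,\qquad|\langle\tilde\theta_i,e_1\rangle|\ge\delta\ \text{ for }i\ge3 .$$

By (F4), it has probability at least $c$. On this event $o=1$ and $U_2-U_1\ge v_1(c_*\delta/2-C\delta^2)$. Hence $\Gamma\ge cv_1-Cg_3\ge cg$ for small $\eta$.

**Case 4: $n\le n_0$ and $g_3>\eta g$.** Put

$$\sigma^2=(\theta_2-\theta_1)^\top\Sigma(\theta_2-\theta_1)=2\sum_iv_i^2\xi_i^2,$$

where $\xi$ is isotropic and log-concave. We claim that $\mathbb P(\sigma\le tg_3)\le Ct^{4/3}$ for $0<t\le1$.

If $v_4\ge t^{2/3}g_3$, the event forces $\|(\xi_1,\dots,\xi_4)\|\le t^{1/3}$, and (F2) applies. Otherwise $\sum_{i>3}v_i^2\xi_i^2$ has mean $g_3^2$ and variance at most $8t^{4/3}g_3^4$, and Chebyshev's inequality applies. This proves the claim.

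By (F1), $W_1$ has mass at least $1/4$ in an interval of length $5g$ ending at its median. Divide this interval into pieces of length at most $\varepsilon g$. By Cauchy–Schwarz, with probability at least $c\varepsilon$ we have $W_1<W_2$ with both in the same piece.

Given $\theta_1,\theta_2$ on this event, (F4) gives $\mathbb E_h(U_2-U_1)_+\ge c\sigma-\varepsilon g$. By the claim, this is at least $\varepsilon g$ outside an event of probability $C(\varepsilon/\eta)^{4/3}$. Independently, all the other $W_i$ exceed the median with probability $2^{-(n-2)}$. A small constant $\varepsilon$ gives $\Gamma\ge cg$. ∎

## C Proofs of Theorem 2.1 and Corollary 2.2

**Part (iii).** Apply (2) and Proposition B.1 with $r=d$ to the current posterior, and take expectations.

**Part (ii).** Let $\nu$ be the posterior given $m$. Arrange the $\gamma_i$ of Lemma A.1 in increasing order. The trace rearrangement inequality gives $\operatorname{tr}\Sigma_\nu\ge\sum_iv_i\gamma_i$. For all $v,x,\omega>0$,

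$$vx+\omega\log_+(1/x)\ge\min(v,\omega)+\omega\log_+(v/\omega).$$

Apply this with $v=v_i$ and $x=C_0\gamma_i$, and sum over $i$:

$$C_0\operatorname{tr}\Sigma_\nu+2\omega D_{\rm KL}(\nu\|\text{prior})\ge\Delta(\omega)+\omega\ell(\omega).$$

Take expectations and choose $\omega$ with $\ell(\omega)=2R$.

**Part (i).** Here $v_i$ again denotes the eigenvalues of the prior covariance. We find universal constants $A$ and $c_0$ with the following property.

> If the error $D$ before a round is at most $A\Delta(\omega)$, and $\ell(\omega')=\ell(\omega)+c_0\log n$, then the error $D'$ after a round of size $n$ is at most $A\Delta(\omega')$.

Since $D_0=\Delta(v_1)$ and $\ell(v_1)=0$, part (i) then follows by induction. We may assume $n\ge2$, and we write $L=\log n$.

Put $\rho(\omega)=\Delta(\omega)/\omega$. This function is continuous and nonincreasing. It is at least $1$ and at least $\#\{i:v_i>\omega\}$. For any $\omega'\le\omega\le v_1$, the definitions give

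$$\Delta(\omega)-\Delta(\omega')\le\omega\big(\ell(\omega')-\ell(\omega)\big),\qquad\frac{\Delta(\omega)}{\Delta(\omega')}\le\frac\omega{\omega'}\le e^{\ell(\omega')-\ell(\omega)}.\tag{3}$$

Let $s_i$ be the expected posterior variance, before the round, of coordinate $i$ in the prior eigenbasis. Then $s_i\le v_i$ and $\sum_is_i=D$. We choose a large $A\ge4$, then a small $c_1\le1/2$, and finally a small $c_0\le\min(c_1/2,1/8)$.

*First suppose $\rho:=\rho(\omega)\ge c_1L$.* By (3),

$$\Delta(\omega')\ge(1-c_0L/\rho)\Delta(\omega)\ge\Delta(\omega)/2 .$$

Since $D'\le D$, we may assume $D>A\Delta(\omega')$. Put $r=\lceil\rho\rceil$. Then $\sum_{i>r}s_i\le\Delta(\omega)\le D/2$. So the sum of the $r$ largest eigenvalues of the posterior covariance has expectation at least $D/2$.

Apply (2) and Proposition B.1 to the posterior, and average using $\mathbb E[a^2/b]\ge(\mathbb Ea)^2/\mathbb Eb$. This gives

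$$D'\le\big(1-c\min(1,L/r)\big)D\le(1-cc_1L/\rho)\,A\Delta(\omega).$$

The right side is at most $A\Delta(\omega')$ if $c_0\le cc_1$.

*Now suppose $\rho(\omega)<c_1L$.* Then $L>1/c_1$. Let $\omega^*$ be the smallest point of $[\omega',\omega]$ with $\rho(\omega^*)\le c_1L$. Either $\omega^*=\omega'$ or $\rho(\omega^*)=c_1L$. In both cases (3) gives $\Delta(\omega^*)\le2\Delta(\omega')$.

Set $B_i=\lceil s_i/\omega^*\rceil$. We bound $\log B_i$ in three ranges:

- If $v_i\le\omega^*$, then $B_i=1$.
- If $\omega^*<v_i\le\omega$, then $\log B_i\le1+\log(v_i/\omega^*)$.
- If $v_i>\omega$, then $\log B_i\le\log(\omega/\omega^*)+s_i/\omega$.

For small $c_1$, it follows that

$$\sum_i\log B_i\le\ell(\omega^*)-\ell(\omega)+\rho(\omega^*)+D/\omega\le(c_0+c_1+Ac_1)L\le L/2 .$$

The proof of Lemma A.4 works in any orthonormal basis, with coordinate variances in place of eigenvalues. Apply it to each centered posterior in the prior eigenbasis, and average. Since $D'\le\mathbb E\|h-\theta_J\|^2$ and $s_i/B_i\le\min(v_i,\omega^*)$, there is a universal $C_2$, independent of $A$, such that

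$$D'\le C_2\Delta(\omega^*)+C_2n^{-1/4}D\le\big(2C_2+C_2An^{c_0-1/4}\big)\Delta(\omega').$$

The last step uses (3). Take $A\ge4C_2$, and take $c_1$ so small that $C_2e^{-1/(8c_1)}\le1/2$. Then $D'\le A\Delta(\omega')$. ∎

**Proof of Corollary 2.2.** Suppose an interaction has a transcript with mutual information $R$ about $h$. By the chain rule, its expected cost is at least $\min(\lambda_s,\lambda_c)R$. By part (ii), its purchase has expected loss at least $\mathcal D(R)/C$.

If $R\ge1$, part (i) shows that $\lceil CR\rceil$ pairs give total loss at most $C\mathcal D(R)+C\lambda_sR$. If $R<1$, use no rounds. The loss is then $2\mathcal D(0)\le2e^2\mathcal D(R)$, by (3). ∎

## D Proofs of Theorem 2.3 and Proposition 2.4

**Upper bound on the sphere.** Each posterior $\mu$ is uniform on $K\cap\mathcal S^{d-1}$ for a convex cone $K$. Let $m$ be its mean. Then $D=1-\|m\|^2$ is both its total variance and the expected regret of a fresh sample.

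Put $\varepsilon=L/d$, which is at most a small constant. We show that $\Gamma(\mu)\ge c\sqrt\varepsilon D$. By (2), this gives $D'\le(1-c\varepsilon)D$, and iteration from $D_0=1$ proves the bound.

Let $R_0,\dots,R_n$ be independent radii with $\mathbb P(R_i\le r)=r^d$ on $[0,1]$. The vectors $X=R_0h$ and $\Theta_i=R_i\theta_i$ are uniform on the intersection of $K$ with the unit ball, which is a log-concave law. Put $\delta=\max_iR_i^{-1}-1$. Each $d\log(1/R_i)$ is a standard exponential variable, so $(\mathbb E\delta^4)^{1/4}\le C\varepsilon$.

We compare $\Gamma(\mu)$ with $\Gamma(\tilde\mu)$ for a suitable log-concave law $\tilde\mu$. Let $\tilde J$ be the user's choice in the problem for $\tilde\mu$, and keep $o$ for the index defined by $\mu$. Then

$$2\Gamma(\mu)\ge\mathbb E\|h-\theta_o\|^2-\mathbb E\|h-\theta_{\tilde J}\|^2 .$$

The corresponding difference in the problem for $\tilde\mu$ is at least $2\Gamma(\tilde\mu)$, because $o$ does not depend on $X$.

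*Suppose $D\ge\varepsilon$.* Let $\tilde\mu$ be the law of $X$. Its total variance is at least $(\mathbb ER_0)^2D\ge D/4$. We have

$$\|X-\Theta_i\|^2=R_0R_i\|h-\theta_i\|^2+(R_0-R_i)^2 .$$

Therefore $\|h-\theta_o\|^2\ge\|X-\Theta_o\|^2-\delta^2$, and

$$\|h-\theta_{\tilde J}\|^2\le\|X-\Theta_{\tilde J}\|^2+(2\delta+\delta^2)\big(\|h-\theta_1\|^2+\delta^2\big).$$

Hence $\Gamma(\mu)\ge\Gamma(\tilde\mu)-C(\varepsilon D+\varepsilon^2)$.

*Suppose $D<\varepsilon$.* Put $e=m/\|m\|$, let $P$ project onto $e^\perp$, and let $\tilde\mu$ be the law of $PX$.

For $x\in K$ and $t\ge0$ we have $K+tx\subseteq K$. Differentiating the Gaussian measure of $K+tx$ at $t=0$ gives $\langle x,m\rangle\ge0$. Thus $0\le1-\langle x,e\rangle\le\|Px\|^2$ for unit vectors $x\in K$.

It follows that $D/2\le\mathbb E\|Ph\|^2\le D$. So $\tilde\mu$ has total variance at least $cD$, and (F4) applied to $PX$ gives $\mathbb E\|Ph\|^4\le CD^2$. Since $\mathbb EPh=0$,

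$$\mathbb E\|h-\theta_o\|^2\ge\mathbb E\|Ph\|^2+\mathbb E\|P\theta_o\|^2\ge\mathbb E\|PX-P\Theta_o\|^2 .$$

Put $Y=\|Ph\|+\|P\theta_1\|$, which is independent of $\delta$. Then $\|PX-P\Theta_{\tilde J}\|\le Y$ and $\|P\Theta_{\tilde J}\|\le2Y$. Splitting into components orthogonal and parallel to $e$ gives

$$\|h-\theta_{\tilde J}\|^2\le\big(\|PX-P\Theta_{\tilde J}\|+3\delta Y\big)^2+\big(2(1+\delta)Y\big)^4 .$$

Hence $\Gamma(\mu)\ge\Gamma(\tilde\mu)-C(\varepsilon D+D^2)$.

In both cases, Proposition B.1 with $r=d$ yields $\Gamma(\mu)\ge(c\sqrt\varepsilon-C\varepsilon)D$. This suffices for small $\varepsilon$.

**Lower bound on the sphere.** Given the agent's randomness, at most $n_1\cdots n_T$ purchases are possible. The users for whom a fixed product has regret at most $2\eta$ form a cap of measure at most $\frac12(4\eta)^{(d-1)/2}$. By Markov's inequality, these caps contain $h$ with probability at least $1/2$. A union bound completes the proof. ∎

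**Proof of Proposition 2.4.** Let $h$ be isotropic and log-concave. Given a pair of samples, put $u=\theta_2-\theta_1$ and $Z=(\|\theta_2\|^2-\|\theta_1\|^2)/2$. The user's choice reveals whether $\langle h,u\rangle>Z$.

By (F4), the less likely outcome $E$ has probability $q\le e^{1-|Z|/\|u\|}$. Hölder's inequality in each direction gives $\|\mathbb E[h;E]\|\le Cq^{3/4}$. So the reduction in total variance, $\|\mathbb E[h;E]\|^2/(q(1-q))$, is at most $C\sqrt q$.

Theorem 2.1(iii) says that the expected reduction is at least a constant. For every $t>0$, therefore,

$$c\le\mathbb Ee^{-|Z|/(2\|u\|)}\le2/t^2+e^{-t/2}+\mathbb P\big(|Z|\le t^2\sqrt d\big).$$

Since $Z$ is a quadratic polynomial in a log-concave vector, $\mathbb P(|Z|\le s)\le C(s/\|Z\|_{L^2})^{1/2}$ [Carbery and Wright, 2001]. A large constant $t$ gives $\operatorname{Var}\|h\|^2=2\mathbb EZ^2\le Cd$. This deduction uses neither (F1) nor (F2). ∎

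## E The variance inequality

Because (F1) is recent, we recall its proof. The argument is due to Letwin [2026]; see also Chen and Klartag [2026]. Nothing in this appendix is new.

Replace $\xi$ by $x=|M|^{1/2}\xi$ and restrict to the range of $M$. It then suffices to show $\operatorname{Var}\sum_i\pm x_i^2\le8\operatorname{tr}\Sigma^2$ for a centered log-concave law $\mu$ with covariance $\Sigma$. By approximation, assume that $\mu=e^{-V}dx$ on a bounded convex set, where $V$ is smooth and has bounded derivatives of all orders.

There is then a smooth convex $\psi$ whose gradient pushes $e^{-\psi}dx$ to $\mu$, and whose Hessian $H$ is positive definite and bounded [Klartag, 2014]. Expectations below are under $e^{-\psi}dx$. Integration by parts gives $\mathbb EH=\Sigma$. The operator

$$\mathcal Lf=\operatorname{tr}(H^{-1}\nabla^2f)-\langle\nabla V(\nabla\psi),\nabla f\rangle$$

is symmetric, with Dirichlet form $\mathcal E(f)=\mathbb E\langle H^{-1}\nabla f,\nabla f\rangle$. Differentiating $\log\det H=V(\nabla\psi)-\psi$ twice gives

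$$\mathcal LH=-H+H(\nabla^2V)H+Q,\qquad Q_{kl}=\operatorname{tr}\big(H^{-1}\partial_kH\,H^{-1}\partial_lH\big).$$

Put $G=\sum_{k,l}(H^{-1})_{kl}\operatorname{tr}(\partial_kH\,\partial_lH)$. At a point where $H=\operatorname{diag}(\alpha_i)$, the symmetry of third derivatives and the AM–GM inequality give

$$\operatorname{tr}(HQ)=\sum_{i,j,k}\psi_{ijk}^2\frac{\alpha_k}{\alpha_i\alpha_j}\ge\sum_{i,j,k}\frac{\psi_{ijk}^2}{\alpha_i}=G .$$

Hence $\mathcal L(\tfrac12\operatorname{tr}H^2)\ge2G-\operatorname{tr}H^2$.

To integrate this inequality, take $\chi=\varphi(\psi/r)$, where $\varphi$ decreases smoothly from $1$ to $0$ on $[1,2]$. Since $\mathcal L\psi$ is bounded, integration by parts gives $\mathcal E(\chi)=O(1/r)$. Multiplying by $\chi^2$ and using that $H$ is bounded gives

$$2\mathbb E\chi^2G-\mathbb E\operatorname{tr}H^2\le O(r^{-1/2})\,(\mathbb E\chi^2G)^{1/2}.$$

Letting $r\to\infty$ yields $2\mathbb EG\le\mathbb E\operatorname{tr}H^2$. The Brascamp–Lieb inequality $\operatorname{Var}f\le\mathcal E(f)$, applied to each entry of $H$, gives $\mathbb E\operatorname{tr}H^2-\operatorname{tr}\Sigma^2\le\mathbb EG$. Therefore $\mathbb E\operatorname{tr}H^2\le2\operatorname{tr}\Sigma^2$.

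Finally, $\mathbb E_\mu[x_if]=\mathbb E\langle He_i,\nabla f(\nabla\psi)\rangle$, so $\|x_i\|_{H^{-1}(\mu)}^2\le\mathbb E\|He_i\|^2$. Barthe and Klartag [2020] show that $\operatorname{Var}_\mu f\le\sum_i\|\partial_if\|^2_{H^{-1}(\mu)}$ for log-concave $\mu$ and smooth $f$ with $f,\nabla f\in L^2(\mu)$ and $\mathbb E_\mu\nabla f=0$. For $f=\sum_i\pm x_i^2$, this gives $\operatorname{Var}_\mu f\le4\mathbb E\operatorname{tr}H^2\le8\operatorname{tr}\Sigma^2$. ∎
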